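# On the Exact Convergence Region of the Generalized Shift-HSS Splitting Method under Spectral Bounds on the Blocks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized shift-HSS splitting, Saddle point problem, Nonsymmetric positive definite, Convergence region, Sharp threshold.

**Abstract.** We study the generalized shift-HSS (GSFHSS) iteration for real saddle point systems whose (1,1)-block has a positive definite symmetric part $H$ and a skew-symmetric part $S$, and whose constraint block $B$ has full column rank. Given bounds on the extreme eigenvalues of $H$ and on $\|S\|$ and $\|B\|$, we determine exactly the positive parameters $(\alpha,\beta)$ for which the method converges for every system obeying the bounds. If the eigenvalue bounds are replaced by a bound on the condition number of $H$, the threshold for $\beta$ is given by a minimization in one variable, and a closed formula approximates it within a factor $91/64$. Sharpness is in the worst-case sense and is shown by systems of order six.

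## Introduction

Consider the saddle point system

$$
K\begin{pmatrix}u\\ v\end{pmatrix}=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}u\\ v\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix}.\tag{1}
$$

Here $A=H+S\in\mathbb R^{n\times n}$, the symmetric part $H$ is positive definite, $S$ is skew-symmetric, and $B\in\mathbb R^{n\times m}$ has rank $m$. The matrix $K$ is then nonsingular. Such systems occur in incompressible flow and constrained optimization, among other fields; see [1].

Bai, Golub and Ng [2] introduced the Hermitian and skew-Hermitian splitting (HSS) iteration, and Bai, Yin and Su [3] introduced the shift-splitting iteration. Cao, Du and Niu [4] carried shift-splitting over to saddle point problems. Variants with symmetric positive definite shifts converge for all positive parameters; see, for example, [5, 6].

Huang and Su [7] combined the two ideas in the GSFHSS method, whose shift is in general neither symmetric nor definite. For a unit vector $u\in\mathbb C^n$ write

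$$
u^*Au=a+bi,\qquad u^*HSu=c+di,\qquad u^*BB^Tu=e.\tag{2}
$$

Their convergence theorem rests on an inequality that can be written as

$$
\alpha\beta\,a(\alpha^2a+ac+bd)>ed^2.\tag{3}
$$

It is imposed on the normalized first blocks $u$, with $B^Tu\ne0$, of the eigenvectors of the iteration matrix. These vectors are unknown and depend on $\alpha$ and $\beta$. One can instead impose (3) on all such unit vectors, but then it fails for every $\beta$ as soon as one real vector has $\alpha^2+c\le0$. We know of no later sharpening for this method.

Theorem 2.1 gives a necessary and sufficient condition for convergence on the whole class

$$
h_0I\preceq H\preceq h_1I,\qquad \|S\|\le\sigma,\qquad \|B\|\le\delta,\tag{4}
$$

where $0<h_0\le h_1$, $\sigma,\delta>0$, and $\|\cdot\|$ is the 2-norm. No criterion that uses only these four bounds can admit more parameters.

Theorem 2.2 finds the sharp threshold when the first bound is replaced by $\operatorname{cond}(H)\le\kappa$. In particular, for every $\alpha>0$ the method converges if

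$$
\alpha\beta>\delta^2\min\left\{\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa},\ \frac{(1+\kappa)^2}{4\kappa}\cdot\frac{\sigma^2}{\alpha^2+\sigma^2}\right\}.\tag{5}
$$

The right side exceeds the sharp threshold by a factor of at most $91/64$. This factor tends to $1$ as $\alpha/\sigma\to0$ or $\infty$ with $\kappa$ fixed.

Theorem 2.3 treats an individual system and extends the all-vector form of (3). A particular system may converge outside these regions, and we do not estimate the rate of convergence.

We use the Hermitian mapping theorem of Mackey, Mackey and Tisseur [8]. Using such theorems to detect imaginary eigenvalues is a known technique for structured stability radii [9]. The first constant in (5) corresponds to Strang's condition [10] for the Jordan product of two positive definite matrices to be positive definite.

## On the Convergence Region of the GSFHSS Iteration Method

For $\alpha,\beta>0$, the splitting of [7] is $K=M-N$ with

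$$
M=\frac12\begin{pmatrix}\frac1\alpha(\alpha I+H)(\alpha I+S)&B\\-B^T&\beta I\end{pmatrix}=\frac{\Omega+K}2,\qquad N=\frac{\Omega-K}2,
$$

where $\Omega=\operatorname{diag}(\alpha I+\alpha^{-1}HS,\ \beta I)$. The iteration matrix is $\tau(\alpha,\beta)=M^{-1}N$. We say that the method *converges* if $M$ is nonsingular and $\rho(\tau(\alpha,\beta))<1$.

Put $G=K^{-1}\Omega$. Then $M=\frac12K(G+I)$ and $N=\frac12K(G-I)$. Hence the method converges if and only if every eigenvalue of $G$ has positive real part. Eliminating $v$ from $(\alpha\Omega+\nu K)\binom uv=0$ shows that $-\nu/\alpha$ is an eigenvalue of $G$ if and only if

$$
Q(\nu)=\alpha^2I+HS+\nu(H+S)+\nu^2F\tag{6}
$$

is singular, where $F=F_\beta:=BB^T/(\alpha\beta)$.

We also use (6) for complex matrices, with $H$ Hermitian positive definite, $S$ skew-Hermitian and $F$ Hermitian positive semidefinite. The triple $(H,S,F)$ is called *critical* if $Q(i\omega)$ is singular for some real $\omega$.

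Given the bounds (4), set $\kappa=h_1/h_0$ and

$$
\bar h=\frac{h_0+h_1}2,\quad s=\frac{\kappa-1}{\kappa+1},\quad k=\sqrt{1-s^2}=\frac{2\sqrt\kappa}{\kappa+1},\quad \varphi=\frac{\delta^2}{\alpha\beta},\quad q=\frac{\alpha^2}{\sigma^2}.
$$

On the bounded set

$$
\mathcal D=\{(\omega,\ell,\gamma):\ \omega>0,\ \ell\ge0,\ |\gamma|\le s,\ \omega^2-2\omega\ell\gamma+\ell^2\le\sigma^2\}
$$

define

$$
\Psi=(C\gamma-\omega\ell)^2+\Big(\eta\sqrt{C^2+\bar h^2\ell^2}-\bar h\ell\sqrt{s^2-\gamma^2}\Big)^2-R^2,\tag{7}
$$

where $R=\varphi\omega^2/2$, $C=\alpha^2+\omega^2-R$ and $\eta=\sqrt{1-\gamma^2}$. Finally, let

$$
p(\ell)=1-s\ell+q(1-2s\ell+\ell^2),\qquad
\Phi(\kappa,q)=\inf_{\ell\ge0,\ p(\ell)>0}\Big(p(\ell)+\frac{k^2\ell^2}{p(\ell)}\Big).\tag{8}
$$

Five lemmas prepare the main results.

**Lemma 2.1** ([8]). *Let $x,z\in\mathbb C^n$ with $x\neq0$, and let $t\in\mathbb R$, $r\ge0$. There is a Hermitian $Y$ with $Yx=z$ and $\|Y-tI\|\le r$ if and only if $x^*z$ is real and $\|z-tx\|\le r\|x\|$.*

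**Proof.** Necessity is clear. For sufficiency put $z_0=z-tx$, and take $Y=tI$ if $z_0=0$. Otherwise, since $x^*z_0$ is real, the identity or a Householder reflection $U$ maps $x$ to $\|x\|z_0/\|z_0\|$. Take $Y=tI+(\|z_0\|/\|x\|)U$. □

**Lemma 2.2.** *Let $\mu(F)=\max_{x\ne0}\operatorname{Re}(x^*HFx)/(x^*Hx)$. If $Q(i\omega)u=0$ with $\omega$ real and $u\neq0$, then*

$$
\omega^2\mu(F)\ge\alpha^2+\omega^2.\tag{9}
$$

*In particular, $\omega\ne0$, $\mu(F)>1$ and $Fu\neq0$.*

**Proof.** With $D=(\alpha^2+\omega^2)I-\omega^2F$ we have

$$
Q(i\omega)=(H+i\omega I)(S+i\omega I)+D.\tag{10}
$$

Suppose that (9) fails. Then $\operatorname{Re}x^*HDx>0$ for all $x\neq0$, so $D$ is nonsingular. Put $x=D^{-1}(S+i\omega I)u$. By (10), $Du=-(H+i\omega I)Dx$. Since $S+i\omega I$ is skew-Hermitian and $D$ is Hermitian,

$$
0=\operatorname{Re}u^*Dx=\operatorname{Re}x^*Du=-\operatorname{Re}x^*HDx.
$$

Thus $x=0$, so $Du=0$ and $u=0$, a contradiction.

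If $Fu=0$, the equation $Q(i\omega)u=0$ would also hold with $F$ replaced by $0$. This contradicts (9) for that triple. □

**Lemma 2.3.** *If $(H,S,F_\beta)$ is critical, the method does not converge. If $(H,S,F_{\beta'})$ is not critical for any $\beta'\ge\beta$, the method converges.*

**Proof.** Criticality means that $G$ has an eigenvalue on the imaginary axis, which gives the first assertion.

For the second, choose $\beta_0\ge\beta$ with $\mu(F_{\beta_0})\le1$. Start from skew part $0$ and parameter $\beta_0$. First increase the skew part along $tS$, $0\le t\le1$, and then decrease the parameter from $\beta_0$ to $\beta$. Along this path $K$ is nonsingular and $G$ varies continuously. No eigenvalue meets the imaginary axis, by Lemma 2.2 on the first part and by hypothesis on the second.

At the start, $\Omega$ is symmetric positive definite. If $\Omega x=\xi Kx$ with $x\ne0$, then $x^*\Omega x=\xi\,x^*Kx$ and $\operatorname{Re}x^*Kx\ge0$, so $\operatorname{Re}\xi\ge0$. All eigenvalues therefore start, and remain, in the open right half-plane. □

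**Lemma 2.4.** *For fixed $\omega>0$, the following are equivalent.*

*(i) $Q(i\omega)$ is singular for some complex triple with $h_0I\preceq H\preceq h_1I$, $\|S\|\le\sigma$ and $0\preceq F\preceq\varphi I$.*

*(ii) $\Psi(\omega,\ell,\gamma)\le0$ for some $\ell,\gamma$ with $(\omega,\ell,\gamma)\in\mathcal D$.*

*When they hold, the triple in (i) can be taken of order two.*

**Proof.** For a unit vector $u$, put $y=(\omega I-iS)u$ and $z=Hy$. By (10), the equation $Q(i\omega)u=0$ reads

$$
(\omega^2F-RI)u=Cu-\omega y+iz.
$$

The bounds in (i) say that $\|{-iS}\|\le\sigma$, $\|H-\bar hI\|\le s\bar h$ and $\|\omega^2F-RI\|\le R$. Apply Lemma 2.1 to each of these three independent Hermitian matrices. It shows that (i) holds in order $n$ if and only if there are $u,y,z\in\mathbb C^n$ with $\|u\|=1$ and

$$
\begin{aligned}
&u^*y\in\mathbb R, &&\|y-\omega u\|\le\sigma,\\
&y^*z\in\mathbb R, &&\|z-\bar hy\|\le s\bar h\|y\|,\\
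&\operatorname{Re}u^*z=0,\qquad &&\|Cu-\omega y+iz\|\le R.
\end{aligned}\tag{11}
$$

If $y=0$, then $z=0$, any admissible $H$ will do, and (11) reduces to $\omega\le\sigma$ and $|C|\le R$. This is (ii) with $\ell=0$.

Now let $\ell=\|y\|>0$ and $\gamma=u^*y/\ell$. The second line of (11) gives $y^*z>0$, so the third line excludes $u=\pm y/\ell$. Hence $|\gamma|<1$, and

$$
y=\ell e_1,\qquad u=\gamma e_1+\eta e_2
$$

for orthonormal vectors $e_1,e_2$. The conditions $y^*z\in\mathbb R$ and $\operatorname{Re}u^*z=0$ hold exactly when

$$
z=\eta\xi_1e_1+(i\xi_2-\gamma\xi_1)e_2+z_\perp,\qquad \xi_1,\xi_2\in\mathbb R,\quad z_\perp\perp e_1,e_2.
$$

The three inequalities in (11) become

$$
\begin{aligned}
\omega^2-2\omega\ell\gamma+\ell^2&\le\sigma^2,\\
(\xi_1-\eta\bar h\ell)^2+\xi_2^2+\|z_\perp\|^2&\le\bar h^2\ell^2(s^2-\gamma^2),\\
\xi_1^2+(\xi_2-\eta C)^2+\|z_\perp\|^2&\le R^2-(C\gamma-\omega\ell)^2.
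\end{aligned}
$$

We may take $z_\perp=0$, so order two suffices. The last two lines then describe two discs in the $(\xi_1,\xi_2)$-plane.

The first disc is nonempty exactly when $|\gamma|\le s$, and its radius is $r_1=\bar h\ell\sqrt{s^2-\gamma^2}$. The centres are at distance $\Delta=\eta\sqrt{C^2+\bar h^2\ell^2}\ge r_1$. The discs therefore have a common point exactly when

$$
(\Delta-r_1)^2\le R^2-(C\gamma-\omega\ell)^2,
$$

that is, when $\Psi\le0$. Conversely, any such common point defines vectors $u,y,z\in\mathbb C^2$ satisfying (11). □

**Lemma 2.5.** *Let $r>0$. Suppose that real numbers $\zeta,\gamma,\ell$, with $|\gamma|\le s$ and $\ell\ge0$, satisfy*

$$
(\zeta\gamma-\ell)^2+k^2\zeta^2\le r^2,\qquad \zeta+r-1\ge q(1-2\ell\gamma+\ell^2).\tag{12}
$$

*Then $2r\ge\Phi(\kappa,q)$.*

**Proof.** Replacing $(\zeta,\gamma)$ by $(|\zeta|,|\gamma|)$ preserves (12), so assume $\zeta,\gamma\ge0$. We first show that (12) also has a solution with $\gamma=s$ and $\ell\ge0$.

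Suppose $\zeta\le1$. Increase $\gamma$ to $s$ while keeping $\zeta$ and $\ell-\zeta\gamma$ fixed. The first inequality is unchanged and $\ell$ stays nonnegative. The derivative of $1-2\ell\gamma+\ell^2$ along this path is $-2(1-\zeta)\ell-2\zeta\gamma\le0$, so the second inequality persists.

Suppose $\zeta>1$. Put $j=\zeta-1$, $w=\ell-\gamma$ and $\eta=\sqrt{1-\gamma^2}$. Then (12) becomes

$$
(j\gamma-w)^2+k^2(1+j)^2\le r^2,\qquad j+r\ge q(\eta^2+w^2).
$$

A negative $w$ can be replaced by $0$, so assume $w\ge0$. Define

$$
t=k/\eta\in(0,1],\qquad j'=t^2j,\qquad w'=t\min\{w,\ tjs\}.
$$

We claim that $(1+j',\,s,\,s+w')$ satisfies (12). The second inequality holds because

$$
q(k^2+w'^2)\le t^2q(\eta^2+w^2)\le t^2(j+r)\le j'+r.
$$

For the first, write $x_+=\max\{x,0\}$. Then $j's-w'=t(tjs-w)_+$, and

$$
k^2(1+j')^2\le k^2(1+j)^2-(1-t^2)k^2j^2.
$$

It therefore suffices to prove

$$
(tjs-w)_+^2\le(j\gamma-w)^2+(1-t^2)k^2j^2.
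$$

This is immediate if $ts\le\gamma$. If $ts>\gamma$, then

$$
(tjs-w)^2-(j\gamma-w)^2=j(ts-\gamma)(tjs+j\gamma-2w)\le j^2(t^2s^2-\gamma^2).
$$

Moreover $t^2s^2-\gamma^2\le(1-t^2)k^2$, because $t^2\le\gamma^2+t^2(1-\gamma^2)=\gamma^2+k^2$. This proves the claim.

We may thus assume $\gamma=s$. With $x=\zeta+r-s\ell$, (12) reads

$$
(x-r)^2+k^2\ell^2\le r^2,\qquad x\ge p(\ell).
$$

If $p(\ell)\ge k\ell$, then $p(\ell)>0$, since $p(0)>0$. The function $x+k^2\ell^2/x$ increases for $x\ge k\ell$, so

$$
2r\ge x+\frac{k^2\ell^2}x\ge p(\ell)+\frac{k^2\ell^2}{p(\ell)}\ge\Phi.
$$

If $p(\ell)<k\ell$, there is $\ell_0\in(0,\ell)$ with $p(\ell_0)=k\ell_0$. Then $\Phi\le2k\ell_0<2k\ell\le2r$. □

**Theorem 2.1.** *Let $\alpha,\beta>0$. The GSFHSS method converges for every system (1), of any order, that satisfies (4) if and only if*

$$
\Psi(\omega,\ell,\gamma)>0\quad\text{for all }(\omega,\ell,\gamma)\in\mathcal D.\tag{13}
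$$

*If (13) fails, the method fails to converge for a real system satisfying (4) with $n=4$ and $m=2$.*

**Proof.** Suppose that the method does not converge for some system satisfying (4). By Lemma 2.3, $(H,S,F_{\beta'})$ is critical for some $\beta'\ge\beta$. The corresponding $\omega$ is nonzero by Lemma 2.2, and can be taken positive because the matrices are real. Since $0\preceq F_{\beta'}\preceq\varphi I$, Lemma 2.4 shows that (13) fails.

Conversely, suppose that (13) fails. Lemma 2.4 provides a complex triple $(H,S,F)$ of order two and a vector $u\ne0$ with $Q(i\omega)u=0$. By Lemma 2.2, $Fu\neq0$. Define

$$
B=\sqrt{\frac{\alpha\beta}{u^*Fu}}\;Fu\in\mathbb C^{2\times1}.
$$

Then $BB^*u/(\alpha\beta)=Fu$ and

$$
0<\|B\|^2=\alpha\beta\,\frac{u^*F^2u}{u^*Fu}\le\delta^2.
$$

For a complex matrix $X$, let

$$
\widehat X=\begin{pmatrix}\operatorname{Re}X&-\operatorname{Im}X\\ \operatorname{Im}X&\operatorname{Re}X\end{pmatrix}.
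$$

This map respects sums and products and sends $X^*$ to $\widehat X^T$. It preserves singular values, and the eigenvalues of Hermitian matrices, doubling their multiplicities. Thus $\widehat H,\widehat S,\widehat B$ define a real system satisfying (4), with $n=4$ and $\operatorname{rank}\widehat B=m=2$.

Since $\widehat X\binom{u}{-iu}=\binom{Xu}{-iXu}$, the vector $\binom u{-iu}$ is a null vector of $Q(i\omega)$ for this real system. By Lemma 2.3, the method does not converge for it. □

**Theorem 2.2.** *Let $\alpha,\beta,\sigma,\delta>0$ and $\kappa\ge1$. Consider the systems (1) with $\operatorname{cond}(H)\le\kappa$, $\|S\|\le\sigma$ and $\|B\|\le\delta$, and let $\Phi=\Phi(\kappa,\alpha^2/\sigma^2)$.*

*(i) If $\alpha\beta>\delta^2/\Phi$, the method converges for all of these systems.*

*(ii) If $\alpha\beta<\delta^2/\Phi$, it fails to converge for one of them with $n=4$ and $m=2$.*

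*(iii) With $\theta=2k/(1+k)=4\sqrt\kappa/(1+\sqrt\kappa)^2$,*

$$
\max\{\theta(1+k^2q),\ k^2(1+q)\}\le\Phi\le\min\Big\{\theta(1+kq),\ k^2(1+q)+\frac{s^2}{1+q}\Big\}.\tag{14}
$$

*Moreover, $\Phi_0=\max\{\theta,\ k^2(1+q)\}$ satisfies $\Phi_0\le\Phi\le\frac{91}{64}\Phi_0$.*

**Proof.** Put $r=\varphi/2$.

(i) Suppose that the method does not converge for one of these systems. Apply Theorem 2.1 with $h_0=\lambda_{\min}(H)$ and $h_1=\kappa h_0$ to obtain a point of $\mathcal D$ where $\Psi\le0$. Since $k^2+(s^2-\gamma^2)=\eta^2$, the Cauchy–Schwarz inequality gives

$$
\eta\sqrt{C^2+\bar h^2\ell^2}-\bar h\ell\sqrt{s^2-\gamma^2}\ge k|C|.
$$

Hence $(C\gamma-\omega\ell)^2+k^2C^2\le R^2$. Put $\zeta=C/\omega^2$ and $\tilde\ell=\ell/\omega$. The definition of $\mathcal D$ gives

$$
\zeta+r-1=\alpha^2/\omega^2\ge q(1-2\tilde\ell\gamma+\tilde\ell^2).
$$

So $(\zeta,\gamma,\tilde\ell)$ satisfies (12), and Lemma 2.5 yields $\varphi\ge\Phi$, contrary to hypothesis.

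(ii) Here $\varphi>\Phi$. Choose $\ell\ge0$ such that $p=p(\ell)>0$ and $p^2+k^2\ell^2<\varphi p$. Let $\omega=\sigma(1-2s\ell+\ell^2)^{-1/2}$. Then $(\omega,\omega\ell,s)\in\mathcal D$ and $C=\omega^2(p+s\ell-r)$. Substitution in (7) gives

$$
\Psi(\omega,\omega\ell,s)=\omega^4(p^2+k^2\ell^2-\varphi p)+k^2\bar h^2\omega^2\ell^2.
$$

This is negative when $h_1=\kappa h_0$ and $h_0$ is small enough. Theorem 2.1 supplies the required system.

(iii) The choices $\ell=s/(1+k)$ and $\ell=s$ give $p=k+\theta kq$ and $p=k^2(1+q)$, respectively. Inserting them in (8), and using $p\ge k$ in the denominator for the first, gives the two upper bounds.

For the lower bounds, let $\ell\ge0$ and $p=p(\ell)>0$. The identity

$$
(1+k)(p^2+k^2\ell^2)-2kp(p+s\ell)=\big(\sqrt{1-k}\,p-\sqrt{1+k}\,k\ell\big)^2
$$

shows that $p+k^2\ell^2/p\ge\theta(p+s\ell)\ge\theta(1+k^2q)$.

Next put $\varrho=1+q$ and $w=\ell-s$, so that $p=k^2\varrho-sw+qw^2$. If $p\ge k^2\varrho$, the second lower bound is immediate. Otherwise,

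$$
p+\frac{k^2\ell^2}p-k^2\varrho\ \ge\ p+\frac{\ell^2}\varrho-k^2\varrho
=\frac{(\varrho^2-\varrho+1)w^2-(\varrho-2)sw+s^2}\varrho\ \ge\ 0,
$$

because the quadratic form in $(w,s)$ has discriminant $-3\varrho^2$. This proves (14), and hence $\Phi\ge\Phi_0$.

Finally, define $q_0\ge0$ by $k^2(1+q_0)=\theta$. For $q\ge q_0$, the second upper bound gives

$$
\frac\Phi{\Phi_0}\le1+\frac{s^2}{k^2(1+q_0)^2}=1+\frac{(1-k)(1+k)^3}4\le\frac{91}{64}.
$$

By (i) and (ii), $\Phi$ is nondecreasing in $q$, since decreasing $\sigma$ shrinks the class. For $q<q_0$ we therefore have $\Phi\le\Phi(\kappa,q_0)\le\frac{91}{64}\theta=\frac{91}{64}\Phi_0$. □

Condition (5) is exactly $\alpha\beta>\delta^2/\Phi_0$, and (14) shows that $\Phi/\Phi_0\to1$ as $q\to0$ or $\infty$. For $\kappa=1$ we get $\Phi=1+q$, so even a scalar $H$ does not give unconditional convergence. Theorem 2.2 makes no assertion at $\alpha\beta=\delta^2/\Phi$. Once $h_0$ and $h_1$ are specified, Theorem 2.1 decides that case too.

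For an individual system, (3) can be supplemented by a second test. Define

$$
\mu_B=\tfrac12\lambda_{\max}(BB^T+H^{-1}BB^TH),\qquad \mu_S=\tfrac12\rho(S+H^{-1}SH).
$$

The variational characterization of the eigenvalues of a definite Hermitian pencil gives $\mu(F_\beta)=\mu_B/(\alpha\beta)$ and $\mu_S=\max_{\|u\|=1}|d|/a$.

**Theorem 2.3.** *Let $\alpha,\beta>0$. Suppose that every unit vector $u\in\mathbb C^n$ with $B^Tu\neq0$ satisfies at least one of (3) and*

$$
\alpha\beta(\alpha^2a^2+d^2)>\mu_Bd^2.\tag{15}
$$

*Then the method converges. In particular, it converges if $\alpha\beta(\alpha^2+\mu_S^2)>\mu_B\mu_S^2$.*

**Proof.** Suppose not. By Lemmas 2.2 and 2.3 there are $\beta'\ge\beta$, a real $\omega$ and a unit vector $u$ with $B^Tu\ne0$ such that $Q(i\omega)u=0$ for $F=F_{\beta'}$.

The imaginary part of $u^*Q(i\omega)u=0$ gives $\omega=-d/a$. The real part then gives

$$
\alpha\beta\,a(\alpha^2a+ac+bd)=\frac\beta{\beta'}\,ed^2\le ed^2,
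$$

so (3) fails. By (9), $\mu_Bd^2\ge\alpha\beta'(\alpha^2a^2+d^2)$, so (15) fails as well. This contradicts the hypothesis.

The last assertion follows because $|d|/a\le\mu_S$ and $t^2/(\alpha^2+t^2)$ increases with $|t|$. □

**Example 2.1.** The new conditions can apply even when (3) fails at an actual eigenvector. Take

$$
H=\begin{pmatrix}1&0\\0&3\end{pmatrix},\qquad S=\begin{pmatrix}0&3\\-3&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad\alpha=1.
$$

By (5), the method converges for every $\beta\ge1.1$. On the other hand,

$$
\det Q(\nu)=28+40\nu+12\nu^2+\nu^2(1+3\nu)/\beta.
$$

For $\beta\ge3$ this cubic is positive at $\nu=-4$, so it has a real root $\nu<-4$. The first block of the corresponding eigenvector of $\tau(1,\beta)$ is proportional to $(1,t)^T$, where

$$
t=\frac{9+3\nu}{1+3\nu}\in\Big(\frac3{11},\,1\Big).
$$

For this vector, $b=d=0$ and $c=-6t/(1+t^2)<-1$. Thus (3) fails for every $\beta\ge3$.
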